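# Convergent and uniform expansions for congested communication networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies minimum average delay routing near a congested network. Bonnans and Haddou found the first two terms of the optimal value when the capacities leave congestion linearly in a parameter $t$. We prove that along such a ray the value, and the optimal flow nearest to any fixed point, are convergent series in $t^{1/6}$, and that the number 6 is best possible. If all nominal capacities are positive, only integer powers occur, even when capacities and demands follow an analytic curve. In that case we also compute the coefficients and give expansions that are uniform in the direction of perturbation. Neither uniqueness of the flows nor strict complementarity is assumed.

*Key words.* Multicommodity flows, congestion, perturbation analysis, Laurent and Puiseux series, inverse barrier.

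## 1. Introduction

Routing packets with least average delay is a convex multicommodity flow problem, in which each arc costs its capacity divided by its residual capacity (Kleinrock 1964). The network is congested when the demands can be routed, but only by saturating some arc. The delay is then infinite. Our subject is the behavior of the value and of the solutions for nearby data.

Bonnans and Haddou (2000) moved the capacities from a congested vector $\gamma$ to $\gamma+t\omega$. Their main result (Theorem 7.4), whose proof uses the positivity of $\gamma$, is the expansion

$$v(t,\omega)=\frac{a_{-1}}{t}+a_0+o(1) \tag{1.1}$$

of the optimal value, with explicit coefficients. They also gave first-order expansions of solutions. We know of no later refinement of (1.1).

We strengthen this result in three ways.

- For $\gamma>0$, the two terms in (1.1) are the beginning of a convergent Laurent series in $t$, and an optimal flow is a convergent power series. The ray may be replaced by any analytic curve of capacities and demands that leaves congestion; the pole may then have higher order. For rays we give the next coefficient explicitly, and a procedure that produces all the others.
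- Still for $\gamma>0$, we treat all directions at once. A neighborhood of the nominal data in the feasible cone is covered by finitely many explicit charts, in which the rescaled value and the solution are piecewise analytic up to the boundary. We also obtain a three-term expansion whose remainder is uniform, even when the perturbed network is arbitrarily close to congestion.
- Along rays we allow $\gamma_i=0$, which models the opening of new links. Then (1.1) can fail. The expansion is always a convergent series in $t^{1/6}$, and some networks require the sixth root.

General perturbation theory gives, for problems with polynomial data, series in $t^{1/n}$ with $n$ depending on the instance; see Coulomb, Filar, and Szczechla (2000). The difficulty is to control $n$ and to handle several parameters. For routing with costs that stay finite, smoothness with respect to the demands is studied by Cominetti, Dose, and Scarsini (2019) and by Wang, Shao, and Wu (2026). Their setting excludes the singularity considered here.

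The closest results concern the central path of the logarithmic barrier. This path is analytic at its endpoint in linear programming (Halická 1999), and analytic in the square root of the parameter for monotone linear complementarity problems (Stoer and Wechs 1999). In semidefinite programming the required root depends on the instance (Basu and Mohammad-Nezhad 2023; Mohammad-Nezhad, Sampourmahani, and Terlaky 2026). Our barrier is the inverse one and acts on only some of the variables. Moreover, the whole right-hand side varies, so that the residual capacities may vanish at many different speeds.

Several of our tools are borrowed. Rescaling before applying the implicit function theorem is the method of Stoer and Wechs. Sorting variables by size follows Vavasis and Ye (1996), and our charts are the sectors of Hepp (1966). Circuit arguments for separable convex problems appear in Hochbaum and Shanthikumar (1990); see also Ekbatani, Natura, and Végh (2021). Lemma 3.4 is an analogue of the comparison between the central path and coordinatewise maxima in Allamigeon et al. (2022).

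After stating the problem in §2, we estimate the residual capacities in §3. For positive nominal capacities, §4 treats the solutions and §5 the cost. Section 6 covers new links and other delay functions. The main theorem is assembled in §7.

NOTATIONS. Inequalities between vectors are componentwise, $x_J$ is the subvector indexed by $J$, and $\|\cdot\|$ is the Euclidean norm. For nonnegative functions, $f\asymp g$ means $f=O(g)$ and $g=O(f)$. A positive number divided by zero is $+\infty$. A *selection* of a family of functions is a function that agrees, at each point, with some member of the family.

## 2. The routing problem and its parameters

The network has arc set $I=\{1,\dots,p\}$, incidence matrix $A$, and capacity vector $c$. Commodity $k\in\{1,\dots,K\}$ has demand vector $b^k$ and flow $x^k\in\mathbb R^p$. The vector of residual capacities is $x^0$. We write $x=(x^0,\dots,x^K)\in\mathbb R^N$, with $N=(K+1)p$, so that $x_i=x_i^0$ for $i\in I$.

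The data are $\pi=(c,b^1,\dots,b^K)$. Set

$$Mx:=\Big(\sum_{k=0}^K x^k,\ Ax^1,\dots,Ax^K\Big),\qquad X(\pi):=\{x\ge0:\ Mx=\pi\}.$$

The set $X(\pi)$ is bounded, and the routing problem is

$$(P_\pi)\qquad V(\pi):=\min_{x\in X(\pi)}\ \sum_{i\in I}\frac{c_i}{x_i}.$$

Let $E$ be the range of $M$ and $q$ its dimension. The set $X(\pi)$ is nonempty exactly when $\pi$ lies in the polyhedral cone $\mathcal C:=M\mathbb R^N_+$. On $\mathcal C$ define

$$m_i(\pi):=\max_{x\in X(\pi)}x_i\quad(i\in I),\qquad \delta(\pi):=\min_{i\in I}m_i(\pi).$$

Averaging the maximizers shows that the set of uncongested data, those that admit a feasible $x$ with $x_I>0$, is

$$\Omega:=\{\pi\in\mathcal C:\ \delta(\pi)>0\}.$$

For $\pi\in\Omega$ we have $c>0$. By strict convexity, all solutions of $(P_\pi)$ have the same residual vector $x_I=r(\pi)>0$. Put $\mu_i:=c_i/r_i^2$. Every solution $x$ satisfies

$$\sum_{i\in I}\mu_i g_i\le0\qquad\text{whenever } x+g\in X(\pi). \tag{2.1}$$

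We fix an arbitrary $x^\circ\in\mathbb R^N$ and denote by $x(\pi)$ the solution nearest to $x^\circ$.

The nominal data $\bar\pi=(\gamma,\bar b)$ are assumed congested: $\bar\pi\in\mathcal C\setminus\Omega$. Thus

$$J:=\{i\in I:\ m_i(\bar\pi)=0\}$$

is nonempty, and we put $\bar J:=I\setminus J$. A direction $\omega\in E$ is *admissible* if $\bar\pi+t\omega\in\Omega$ for all small $t>0$. Its capacity components are denoted $\omega_i$, $i\in I$. The directions of Bonnans and Haddou leave the demands unchanged.

## 3. Preliminary estimates

Nothing in this section requires $\gamma>0$. A *circuit* is a nonzero vector of $\ker M$ with minimal support. Up to scaling there are finitely many circuits. Hence there is $\kappa\ge1$ such that $|g_i|\le\kappa|g_j|$ for every circuit $g$, every $i$, and every $j$ in the support of $g$.

We first recall two classical facts, due to Hoffman (1952) and Rockafellar (1969).

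**LEMMA 3.1.** (i) *The distance from $z$ to a nonempty polyhedron $\{z':Gz'\le f\}$ is at most a constant, depending only on $G$, times the norm of the positive part of $Gz-f$.*

(ii) *Every $z\in\ker M$ is a sum of at most $N$ circuits $g$ such that $g_jz_j>0$ whenever $g_j\ne0$.*

We call the sum in (ii) a *conformal decomposition*. If $x,x'\in X(\pi)$ and $g$ is a term in such a decomposition of $x'-x$, then $|g_j|\le|x'_j-x_j|$ for all $j$. Moreover, both $x+g$ and $x'-g$ lie in $X(\pi)$.

By (i), a nonempty polyhedron with fixed matrix is a Lipschitz function of its right-hand side, for the Hausdorff distance. So is the optimal value of a linear program with fixed cost, where it is finite. In particular $m_i$ is Lipschitz on $\mathcal C$. It is also concave, so that for an admissible direction, as $t\downarrow0$,

$$m_i(\bar\pi+t\omega)\asymp t\quad(i\in J),\qquad m_i(\bar\pi+t\omega)\asymp1\quad(i\in\bar J). \tag{3.1}$$

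The next lemma is also standard; for (i), compare Hager (1979).

**LEMMA 3.2.** (i) *On a convex set, a continuous selection of finitely many Lipschitz functions is Lipschitz.*

(ii) *On an interval $(0,t_0)$, a continuous selection of finitely many functions analytic at $0$ agrees with one of them for all small $t>0$.*

PROOF. (i) Let $f$ be the selection and $L$ a common Lipschitz constant. Near a point $z$, only functions that take the value $f(z)$ at $z$ can be selected. Hence $\|f(z')-f(z)\|\le L\|z'-z\|$ for $z'$ near $z$. This inequality propagates along segments.

(ii) Two distinct analytic germs differ at every small $t>0$, so a continuous selection cannot pass from one to the other. □

**LEMMA 3.3.** *The map $r$ is continuous on $\Omega$. Moreover $x(\pi)=\Xi(\pi,r(\pi))$, where $\Xi$ is a continuous selection of finitely many affine maps on the closed cone $\{(Mx,x_I):x\ge0\}$.*

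PROOF. Let $\pi_n\to\pi$ in $\Omega$. By Lemma 3.1(i), a solution of $(P_\pi)$ is a limit of points of $X(\pi_n)$, so $\limsup V(\pi_n)\le V(\pi)$. The solutions of $(P_{\pi_n})$ are bounded, and their limit points therefore solve $(P_\pi)$. Thus $r(\pi_n)\to r(\pi)$.

Let $\Xi(\pi,r)$ be the projection of $x^\circ$ on $\{x\in X(\pi):x_I=r\}$. It is continuous by Lemma 3.1(i). If its support is $S$, it is also the projection of $x^\circ$ on the affine space
$$\{x:\ Mx=\pi,\ x_I=r,\ x_j=0\text{ for }j\notin S\}.$$
For each $S$, the latter projection is an affine function of $(\pi,r)$. □

The following estimate shows that, when the capacities are comparable, the optimal routing leaves on every arc a fixed fraction of the largest possible residual capacity.

**LEMMA 3.4.** *Let $C_0:=2N\kappa^{3/2}p^{1/2}$. For all $\pi\in\Omega$ and $i\in I$,*

$$\frac1{C_0}\Big(\frac{c_i}{\max_j c_j}\Big)^{1/2}m_i(\pi)\le r_i(\pi)\le m_i(\pi).$$

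PROOF. Only the first inequality needs proof, and we may suppose $m_i>2r_i$. Let $x$ be a solution, and let $x'\in X(\pi)$ satisfy $x'_i=m_i$. Some term $g$ in a conformal decomposition of $x'-x$ has $g_i\ge m_i/(2N)$.

By (2.1), there is $j\in I$ with $g_j<0$ and $\mu_ig_i\le p\mu_j|g_j|$. Hence $\mu_i\le p\kappa\mu_j$. Since $x+g\ge0$, we also have $r_j\ge|g_j|\ge m_i/(2N\kappa)$. Therefore

$$\frac{c_i}{r_i^2}\le p\kappa\frac{c_j}{r_j^2}\le C_0^2\frac{c_j}{m_i^2}.\qquad\square$$

## 4. Convergent expansion of the solutions

In this section and the next we assume $\gamma>0$.

A *basis* is a set $B\subset\{1,\dots,N\}$ such that the columns $M_j$, $j\in B$, form a basis of $E$. The corresponding coordinates $\beta^B_j:E\to\mathbb R$ are called *basic forms*. There are finitely many of them.

Let $Q:=[0,1]^q$ and $Q_+:=(0,1]^q$. For $\tau\in Q$ put $\lambda_0:=1$ and $\lambda_l:=\tau_1\cdots\tau_l$. A *chart* is a map

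$$\pi(\tau)=\bar\pi+\sum_{l=1}^q\lambda_le_l,\qquad\tau\in Q, \tag{4.1}$$

where $e_1,\dots,e_q\in E$ are linearly independent. Its image is the simplex given by $1\ge\lambda_1\ge\dots\ge\lambda_q\ge0$.

**LEMMA 4.1.** *There are finitely many charts whose images lie in $\mathcal C$, are as close to $\bar\pi$ as we wish, and cover a neighborhood of $\bar\pi$ in $\mathcal C$. They can be chosen so that, in each chart:*

(i) *every basic form, evaluated at $\pi(\tau)$, is some $\lambda_k$ times a polynomial that has no zero on $Q$;*

(ii) *for each $i\in I$ there is $k_i\in\{0,\dots,q\}$ with $m_i(\pi(\tau))\asymp\lambda_{k_i}$ on $Q$.*

PROOF. The cone $T$ generated by $\mathcal C-\bar\pi$ is polyhedral and has dimension $q$. The sets $\bar\pi+T$ and $\mathcal C$ coincide near $\bar\pi$. Cut $T$ along the kernels of all basic forms, and write each $q$-dimensional piece as a finite union of $q$-dimensional simplicial cones. For each of these cones choose short generators $e_1,\dots,e_q$, and list them in all $q!$ orders. The resulting charts have the covering property.

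(i) Let $\beta$ be a basic form. If $\beta(\bar\pi)\ne0$, we may take $k=0$ because the generators are short. Suppose $\beta(\bar\pi)=0$. The numbers $\beta(e_l)$ are all nonnegative or all nonpositive. If $k$ is the first index with $\beta(e_k)\ne0$, then

$$\beta(\pi(\tau))=\lambda_k\big[\beta(e_k)+\tau_{k+1}\beta(e_{k+1})+\dots+\tau_{k+1}\cdots\tau_q\,\beta(e_q)\big],$$

and the bracket has no zero on $Q$.

(ii) By (i), the set of feasible bases of $X(\pi(\tau))$ is the same for all $\tau\in Q_+$. At least one of them contains $i$. Indeed, $\pi(Q_+)$ meets the interior of $\mathcal C$ in $E$, whose points are images under $M$ of positive vectors. On $Q_+$, the function $m_i$ is the maximum of $\beta^B_i$ over the feasible bases containing $i$. Since the $\lambda_k$ are nonincreasing in $k$, (ii) follows on $Q_+$, and on $Q$ by continuity. □

We take the charts so small that $c\ge\gamma/2$ on their images, and fix one of them. By (ii), $\pi(Q_+)\subset\Omega$. Define

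$$u_i(\tau):=\frac{r_i(\pi(\tau))}{\lambda_{k_i}},\qquad \tau\in Q_+,\ i\in I.$$

By Lemmas 3.3, 3.4, and 4.1, the function $u$ is continuous and takes its values in a compact subset of $(0,\infty)^p$. We now show that one basis serves to rescale both the constraints and the optimality conditions.

**LEMMA 4.2.** *For each $\tau\in Q_+$ there is a basis $B$ with the following properties. Set $I':=I\cap B$, $I'':=I\setminus B$, and $H_{ij}:=\beta_i^B(M_j)$ for $i\in I'$, $j\in I''$.*

(i) *If $H_{ij}\ne0$, then $k_i\le k_j$, so that $\theta_{ij}:=\lambda_{k_j}/\lambda_{k_i}$ is a monomial in $\tau$.*

(ii) *With $\theta_{ij}:=0$ when $H_{ij}=0$, the vector $u(\tau)$ solves*

$$\begin{aligned}
u_i+\sum_{j\in I''}H_{ij}\theta_{ij}u_j&=\frac{\beta_i^B(\pi(\tau))}{\lambda_{k_i}},&& i\in I',\\
\sum_{i\in I'}H_{ij}\theta_{ij}^2\frac{c_i}{u_i^2}-\frac{c_j}{u_j^2}&=0,&& j\in I''.
\end{aligned} \tag{4.2}$$

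PROOF. Let $x$ be a vertex of the solution set $\{x\in X(\pi(\tau)):x_I=r\}$. The columns $M_j$ with $j>p$ and $x_j>0$ are linearly independent. Start from their indices. Examine the elements of $I$ in order of nondecreasing $k_i$, and add each one that preserves independence. Call the resulting set $B$.

The columns in $B$ span a space containing $\pi(\tau)$. If this space were smaller than $E$, completing $B$ to a basis would give a basic form vanishing at $\pi(\tau)$. Lemma 4.1(i) excludes this, so $B$ is a basis. A rejected column is a combination of columns chosen before it, which proves (i).

Applying $\beta_i^B$ to $Mx=\pi(\tau)$ gives

$$r_i+\sum_{j\in I''}H_{ij}r_j=\beta_i^B(\pi(\tau)),\qquad i\in I'.$$

For $j\in I''$, define $g\in\ker M$ by $g_j=1$, $g_l=-\beta^B_l(M_j)$ for $l\in B$, and $g_l=0$ elsewhere. Its support lies in that of $x$. Thus (2.1) applies to small multiples of $g$ of both signs, and $\mu_j=\sum_{i\in I'}H_{ij}\mu_i$. Dividing the first relation by $\lambda_{k_i}$ and multiplying the second by $\lambda_{k_j}^2$ gives (4.2). □

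**LEMMA 4.3.** *Let $B$ satisfy Lemma 4.2(i). The Jacobian with respect to $u$ of the left-hand side of (4.2) is invertible for every $u>0$ and every $\tau$ in the closed cube $Q$.*

PROOF. Let $\Delta:=\operatorname{diag}(2c_i/u_i^3)$ and $\Sigma:=\operatorname{diag}(\lambda_{k_i})$. Primes denote their blocks on $I'$ and $I''$. Put $H_s:=(H_{ij}\theta_{ij}^s)$. The Jacobian is

$$\begin{pmatrix}\mathrm{Id}&H_1\\-H_2^{\top}\Delta'&\Delta''\end{pmatrix},$$

and its determinant is $\det(\Delta''+H_2^\top\Delta'H_1)$. For $\tau\in Q_+$ we have $H_s=(\Sigma')^{-s}H(\Sigma'')^s$, so that

$$\Delta''+H_2^\top\Delta'H_1=(\Sigma'')^2\Big[(\Sigma'')^{-3}\Delta''+H^\top(\Sigma')^{-3}\Delta'H\Big]\Sigma''.$$

The bracket is the sum of a positive definite matrix and a positive semidefinite one. Its determinant is at least that of the first summand. Hence

$$\det(\Delta''+H_2^\top\Delta'H_1)\ge\det\Delta''>0.$$

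This holds for every positive diagonal matrix $\Delta$. Since $H_1$ and $H_2$ are polynomial in $\tau$, it extends to $\tau\in Q$. □

Call a function on $Q$ *piecewise analytic* if it is continuous and, near each $\tau^0\in Q$, is a selection of finitely many functions analytic on a neighborhood of $\tau^0$ in $\mathbb R^q$. Such a function is Lipschitz. It is locally described by finitely many convergent power series, also at boundary points of $Q$.

**THEOREM 4.4.** *Let $\gamma>0$. In each chart of Lemma 4.1, $u$ extends to a positive piecewise analytic function on $Q$. With $k^*:=\max_ik_i$, the functions*

$$r(\pi(\tau)),\qquad x(\pi(\tau)),\qquad \lambda_{k^*}V(\pi(\tau)),$$

*defined where $\pi(\tau)\in\Omega$, also extend to piecewise analytic functions on $Q$. The last extension is positive.*

PROOF. For each basis $B$, consider the pairs $(\tau,u(\tau))$, $\tau\in Q_+$, for which Lemma 4.2 holds with $B$. Their closure $\Gamma_B$ is a compact subset of $Q\times(0,\infty)^p$.

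Fix $\tau^0\in Q$. If no point of $\Gamma_B$ lies over $\tau^0$, then $B$ is not used near $\tau^0$. Otherwise, the right-hand sides of (4.2) are analytic near $\tau^0$. Indeed, each nonzero one is a nonvanishing polynomial times a quotient $\lambda_k/\lambda_{k_i}$, which is a monomial or the reciprocal of a monomial. In the second case that monomial cannot vanish at $\tau^0$, because the left-hand side of (4.2) is bounded on $\Gamma_B$.

By continuity, every $(\tau^0,u^0)\in\Gamma_B$ solves (4.2). By Lemma 4.3 and the analytic implicit function theorem, the solutions of (4.2) in a neighborhood of this point form the graph of an analytic function of $\tau$. By compactness, finitely many such neighborhoods cover the part of $\Gamma_B$ over $\tau^0$, and hence the part over a small ball $W$ centered at $\tau^0$.

There are finitely many bases. So, for $W$ small enough, $u$ is a continuous selection on the convex set $W\cap Q_+$ of finitely many functions that are analytic and Lipschitz on $W$. By Lemma 3.2(i), it extends continuously to $W\cap Q$. The extension is positive and is a selection of the same functions.

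The other assertions follow from

$$r_i=\lambda_{k_i}u_i,\qquad x=\Xi(\pi,r),\qquad \lambda_{k^*}V=\sum_{i\in I}\frac{\lambda_{k^*}}{\lambda_{k_i}}\,\frac{c_i}{u_i}.$$

Here the quotients $\lambda_{k^*}/\lambda_{k_i}$ are monomials, and one of them equals 1. These identities hold on $Q_+$. By Lemma 3.3 they persist wherever $\pi(\tau)\in\Omega$. □

**COROLLARY 4.5.** *Let $\gamma>0$. Let $t\mapsto\pi_t$ be analytic at $0$, with $\pi_0=\bar\pi$ and $\pi_t\in\Omega$ for small $t>0$. Then $\delta(\pi_t)\asymp t^\nu$ for some integer $\nu\ge1$. For small $t>0$, the functions $r(\pi_t)$, $x(\pi_t)$, and $t^\nu V(\pi_t)$ are sums of convergent power series in $t$. The last series has a positive constant term.*

PROOF. For each chart, the coordinates $\lambda_l(t)$ of $\pi_t-\bar\pi$ in $(e_1,\dots,e_q)$ are analytic. Each inequality defining the image of the chart therefore either holds for all small $t>0$ or fails for all of them. Hence a single chart contains $\pi_t$ for all small $t>0$.

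In this chart put $\tau_l(t):=\lambda_l(t)/\lambda_{l-1}(t)$, or $\tau_l(t):=0$ if $\lambda_{l-1}\equiv0$. These functions are meromorphic at $0$ and lie in $[0,1]$ for small $t>0$, so they are analytic at $0$. We have $\pi_t=\pi(\tau(t))$ and $\delta(\pi_t)\asymp\lambda_{k^*}(t)$. The function $\lambda_{k^*}(t)$ thus has a zero of finite order $\nu\ge1$. Theorem 4.4 and Lemma 3.2(ii) complete the proof. □

## 5. Uniform expansion of the cost function

We now make the expansions explicit. Write $h:=\pi-\bar\pi$, so that $h_i=c_i-\gamma_i$ for $i\in I$. Estimates in terms of $\|h\|$ hold for all $\pi\in\Omega$ close to $\bar\pi$, with constants independent of $\pi$.

Following Bonnans and Haddou, fix a *partial center* $x^*$, that is, a solution of

$$R:=\min_{x\in X(\bar\pi)}\sum_{i\in\bar J}\frac{\gamma_i}{x_i}.$$

We have $x_J^*=0$ and $x^*_{\bar J}>0$. Introduce the polyhedra

$$D(h):=\{d:\ Md=h,\ d_j\ge0\text{ whenever }x_j^*=0\},\qquad Y(h):=\{d_J:\ d\in D(h)\}.$$

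For weights $w>0$ and for $y\in Y(h)$, consider the problems

$$\Phi(w,h):=\min_{y\in Y(h)}\sum_{i\in J}\frac{w_i}{y_i},\qquad
\psi(h,y):=\min\Big\{-\sum_{i\in\bar J}\frac{\gamma_id_i}{(x_i^*)^2}:\ d\in D(h),\ d_J=y\Big\}.$$

**LEMMA 5.1.** *We have $Y(h)=\{x_J:x\in X(\pi)\}$, and the elements of this set are $O(\|h\|)$. The function $\psi$ is finite and Lipschitz on its domain. The minimum defining $\psi(h,y)$ is attained at some $d=O(\|h\|)$ with $x^*+d\in X(\pi)$.*

PROOF. If $d\in D(0)$, then $x^*+\epsilon d\in X(\bar\pi)$ for small $\epsilon>0$. Hence $d_J=0$, and the linear cost of $d$ is nonnegative by optimality of $x^*$. Thus $Y(0)=\{0\}$ and $\psi(0,0)=0$. In particular, the linear program defining $\psi$ is bounded whenever it is feasible.

By Lemma 3.1(i), the elements of $Y(h)$ are $O(\|h\|)$ and $\psi$ is Lipschitz, so $\psi(h,y)=O(\|h\|)$. The same lemma, applied to the origin and the optimal set of the linear program, gives a solution $d=O(\|h\|)$. For small $h$ we have $x^*+d\ge0$, so $x^*+d\in X(\pi)$. Finally, $X(\pi)-x^*\subset D(h)$. □

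The problem defining $\Phi(w,h)$ therefore has a unique solution $y(w,h)>0$. Set

$$G(h,y):=R+\sum_{i\in\bar J}\frac{h_i}{x_i^*}+\psi(h,y),\qquad \Lambda(h):=G(h,y(\gamma,h))-R.$$

Since $D(th)=tD(h)$ for $t>0$, the functions $\Phi(w,\cdot)$, $y(w,\cdot)$, and $\Lambda$ are positively homogeneous, of degrees $-1$, $1$, and $1$. In particular they are defined at every admissible direction.

**LEMMA 5.2.** (i) *For $w=\gamma$ and for $w=c$, we have $y_i(w,h)=r_i(\pi)(1+O(\|h\|))$ for $i\in J$.*

(ii) *We have $r_i(\pi)=x_i^*+O(\|h\|)$ for $i\in\bar J$, and*
$$\sum_{i\in\bar J}\frac{c_i}{r_i}=G(h,r_J)+O(\|h\|^2).$$

PROOF. (i) Put $y:=y(w,h)$. Let $x$ solve $(P_\pi)$, and choose $x'\in X(\pi)$ with $x'_J=y$. Let $g$ be a term, with $g_J\ne0$, in a conformal decomposition of $x'-x$. The optimality of $x$ and of $y$ gives

$$\sum_{i\in I}\mu_ig_i\le0\le\sum_{i\in J}\frac{w_ig_i}{y_i^2}.$$

Consequently

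$$\sum_{i\in J}w_i\Big(\frac1{r_i^2}-\frac1{y_i^2}\Big)g_i\le\sum_{i\in J}\frac{(w_i-c_i)g_i}{r_i^2}-\sum_{i\in\bar J}\mu_ig_i. \tag{5.1}$$

Every term on the left is nonnegative. Among the indices of $J$ in the support of $g$, choose $j$ with $r_j$ smallest. We have $r_j=O(\|h\|)$, and Lemma 3.4 gives $\mu_i=O(1)$ on $\bar J$. The right-hand side of (5.1) is thus $O(\|h\|)\,|g_j|/r_j^2$.

Keeping only the term $j$ on the left, we obtain $|1-r_j^2/y_j^2|=O(\|h\|)$. Hence $|g_j|\le|y_j-r_j|=O(\|h\|)r_j$. By the choice of $j$ and the definition of $\kappa$, it follows that $|g_i|=O(\|h\|)r_i$ for all $i\in J$. Summing over the decomposition proves (i).

(ii) For $x=x^*+d\in X(\pi)$ with $x_{\bar J}>0$, we have the identity

$$\sum_{i\in\bar J}\frac{c_i}{x_i}=R+\sum_{i\in\bar J}\left[\frac{h_i}{x_i^*}-\frac{\gamma_id_i}{(x_i^*)^2}+\frac{(c_i/x_i)d_i^2-h_id_i}{(x_i^*)^2}\right]. \tag{5.2}$$

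With $d$ as in Lemma 5.1, it shows that for each $y\in Y(h)$ there is $x\in X(\pi)$ such that

$$x_J=y,\qquad\sum_{i\in\bar J}\frac{c_i}{x_i}=G(h,y)+O(\|h\|^2). \tag{5.3}$$

Now let $x^*+d$ solve $(P_\pi)$. We use (5.2), with $c_i/x_i\ge1$, for a lower bound, and (5.3) with $y=r_J$ for an upper bound:

$$\sum_{i\in\bar J}\frac{d_i^2-h_id_i}{(x_i^*)^2}\le\sum_{i\in\bar J}\frac{c_i}{r_i}-G(h,r_J)\le O(\|h\|^2).$$

This forces $d_{\bar J}=O(\|h\|)$, and both assertions follow. □

**THEOREM 5.3.** *Let $\gamma>0$. Uniformly for $\pi=\bar\pi+h\in\Omega$ close to $\bar\pi$,*

$$V(\pi)=\Phi(c,h)+R+\Lambda(h)+O(\|h\|^2). \tag{5.4}$$

PROOF. By Lemmas 5.1 and 5.2(i), the vectors $r_J$, $y(c,h)$, and $y(\gamma,h)$ differ by $O(\|h\|^2)$. At each of them, $G(h,\cdot)$ therefore equals $R+\Lambda(h)+O(\|h\|^2)$. The lower bound follows from Lemma 5.2(ii) and the inequality $\sum_{i\in J}c_i/r_i\ge\Phi(c,h)$. The upper bound follows from (5.3) with $y=y(c,h)$. □

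The error in (5.4) is absolute, although $V(\pi)\asymp1/\delta(\pi)$ may be arbitrarily large for a given value of $\|h\|$.

Along an admissible ray, (3.1) gives $\nu=1$ in Corollary 4.5. Thus $V(\bar\pi+t\omega)=\sum_{n\ge-1}a_nt^n$.

**COROLLARY 5.4.** *Let $\gamma>0$, let $\omega$ be admissible, and put $y:=y(\gamma,\omega)$. Let $\mathcal K$ be the cone of feasible directions $z$ of $Y(\omega)$ at $y$ such that $\sum_{i\in J}\gamma_iz_i/y_i^2=0$. Then*

$$a_{-1}=\sum_{i\in J}\frac{\gamma_i}{y_i},\qquad a_0=R+\sum_{i\in J}\frac{\omega_i}{y_i},\qquad
a_1=\Lambda(\omega)+\min_{z\in\mathcal K}\sum_{i\in J}\Big(\frac{\gamma_iz_i^2}{y_i^3}-\frac{\omega_iz_i}{y_i^2}\Big). \tag{5.5}$$

PROOF. By (5.4) and homogeneity, it suffices to expand $\Phi(c,\omega)$ to second order, where $c_i=\gamma_i+t\omega_i$. For bounded $z$, with all sums taken over $J$,

$$\sum\frac{\gamma_i+t\omega_i}{y_i+tz_i}=\sum\frac{\gamma_i}{y_i}+t\sum\frac{\omega_i}{y_i}-t\sum\frac{\gamma_iz_i}{y_i^2}+t^2\sum\Big(\frac{\gamma_iz_i^2}{y_i^3}-\frac{\omega_iz_i}{y_i^2}\Big)+O(t^3).$$

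Taking $z\in\mathcal K$ gives the upper estimate. By Lemma 5.2(i), the minimizer is $y+tz(t)$ with $z(t)$ bounded. For $z=z(t)$, the term $-t\sum\gamma_iz_i/y_i^2$ is nonnegative by optimality of $y$. It is $O(t^2)$ by comparison with $z=0$. The cone of feasible directions of a polyhedron is closed, so all limit points of $z(t)$ lie in $\mathcal K$. Dropping the nonnegative term gives the lower estimate. □

The first two coefficients are those of Bonnans and Haddou. In their notation, $\tau^*=\sqrt{a_{-1}}$ and $(d^*)^0_J=\tau^*y$.

Higher orders are obtained by Newton's method. Define $\rho^{(0)}\in\mathbb R^p$ by $\rho_J^{(0)}:=y(\gamma,h)$ and $\rho^{(0)}_{\bar J}:=x^*_{\bar J}$. Given $\rho=\rho^{(n)}>0$, let $\rho^{(n+1)}$ be the common part $x_I$ of the solutions of the convex quadratic program

$$\min_{x\in X(\pi)}\ \sum_{i\in I}c_i\Big(\frac{x_i^2}{\rho_i^3}-\frac{3x_i}{\rho_i^2}\Big). \tag{5.6}$$

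**THEOREM 5.5.** *Let $\gamma>0$. There is a constant $C$ such that, for all $\pi\in\Omega$ close to $\bar\pi$, the sequence $\rho^{(n)}$ is well defined and*

$$\max_{i\in I}\Big|\frac{\rho_i^{(n)}}{r_i(\pi)}-1\Big|\le(C\|h\|)^{2^n},\qquad n\ge0.$$

PROOF. Denote the left-hand side by $\eta_n$. Lemma 5.2 gives $\eta_0=O(\|h\|)$. By induction, it suffices to show that $\eta_n\le1/2$ implies $\eta_{n+1}\le C_1\eta_n^2$, with $C_1\ge1$ independent of $n$ and $\pi$.

Put $\rho:=\rho^{(n)}$. The negative gradient of the cost in (5.6) has components $\zeta_i(x_i):=c_i(3/\rho_i^2-2x_i/\rho_i^3)$. With $\sigma_i:=r_i/\rho_i$, we have

$$\zeta_i(r_i)-\mu_i=-\mu_i(\sigma_i-1)^2(2\sigma_i+1)=O(\eta_n^2)\,r_i^{-2}.$$

Let $x$ solve $(P_\pi)$ and let $x'$ solve (5.6). Take a term $g$, with $g_I\ne0$, in a conformal decomposition of $x'-x$. Optimality gives $\sum_I\mu_ig_i\le0\le\sum_I\zeta_i(x_i')g_i$. Since $(x_i'-r_i)g_i\ge g_i^2$, we obtain

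$$\sum_{i\in I}\frac{2c_ig_i^2}{\rho_i^3}\le\sum_{i\in I}\big(\zeta_i(r_i)-\zeta_i(x_i')\big)g_i\le\sum_{i\in I}\big(\zeta_i(r_i)-\mu_i\big)g_i.$$

Choose $j\in I$ in the support of $g$ with $r_j$ smallest. Then $g_j^2/r_j^3=O(\eta_n^2)|g_j|/r_j^2$, that is, $|g_j|=O(\eta_n^2)r_j$. Hence $|g_i|=O(\eta_n^2)r_i$ for all $i\in I$. Summing over the decomposition completes the proof. □

REMARK. Along an admissible ray, $\rho^{(0)}$ is affine in $t$. Order the field of rational functions of $t$ by their sign for small $t>0$. The optimality conditions of (5.6) form a finite union of systems of linear inequalities. They can therefore be solved exactly in this field, by arithmetic operations and sign tests. Thus each $\rho^{(n)}$ is rational in $t$ for small $t>0$, and

$$\sum_{i\in I}\frac{c_i}{\rho_i^{(n)}}=V(\bar\pi+t\omega)+O(t^{2^n-1}).$$

Once $x^*$ and $y(\gamma,\omega)$ are known, $n$ such quadratic programs give the first $2^n$ Laurent coefficients.

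## 6. Extensions

We first drop the assumption $\gamma>0$. Fix an admissible direction $\omega$, and put $\pi_t:=\bar\pi+t\omega$ and $Z:=\{i\in I:\gamma_i=0\}$. Then $Z\subset J$, and $c_i=t\omega_i$ with $\omega_i>0$ for $i\in Z$.

The map $t\mapsto x(\pi_t)$ is bounded, and it is semialgebraic by the Tarski–Seidenberg theorem. For small $t>0$, such a map is the sum of a convergent power series in $t^{1/n}$ for some $n$; see Bochnak, Coste, and Roy (1998). In particular, the support $S$ of $x(\pi_t)$ is constant for small $t>0$.

Write $f[\alpha]$ for the coefficient of $t^\alpha$ in a series $f$, and set

$$L:=\{g_I:\ Mg=0,\ g_j=0\text{ for }j\notin S\}.$$

Identifying coefficients in $Mx(\pi_t)=\bar\pi+t\omega$ gives the first relation below. The second holds because $\mu(t)\perp L$ by (2.1).

$$r[\alpha]\in L\quad\text{for }\alpha\notin\{0,1\},\qquad\qquad\mu[\alpha]\perp L\quad\text{for all }\alpha. \tag{6.1}$$

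**LEMMA 6.1.** *We have $r_i\asymp1$ on $\bar J$ and $r_i\asymp t$ on $J\setminus Z$. For each $i\in Z$, one of the relations $r_i\asymp t$, $r_i\asymp t^{4/3}$, $r_i\asymp t^{3/2}$ holds.*

PROOF. The first two assertions follow from (3.1) and Lemma 3.4. Set $d:=r/t$ and $\tilde\mu:=t^2\mu$, so that $\tilde\mu_i=c_i/d_i^2$. For $i\in Z$, the same estimates give

$$d_i\asymp t^{\alpha_i},\qquad\tilde\mu_i\asymp t^{1-2\alpha_i},\qquad 0\le\alpha_i\le\tfrac12.$$

On $\bar J$ we have $\tilde\mu_i=O(t^2)$. Thus (6.1) implies

$$\sum_{i\in J}d_i[\alpha]\,\tilde\mu_i[\alpha']=0\qquad\text{for all }\alpha>0,\ \alpha'<2. \tag{6.2}$$

We claim that, for $i\in J\setminus Z$, no exponent in $(0,1/3)$ occurs in $d_i$. It then follows that none occurs in $\tilde\mu_i$. Suppose the claim fails, and let $\alpha<1/3$ be the smallest positive exponent occurring in these $d_i$. Then

$$\tilde\mu_i[\alpha]=-\frac{2\gamma_i\,d_i[\alpha]}{d_i[0]^3},\qquad i\in J\setminus Z.$$

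So $J\setminus Z$ makes a negative contribution to (6.2) with $\alpha'=\alpha$. An index $i\in Z$ can contribute only if $\alpha_i\le\alpha$ and $1-2\alpha_i\le\alpha$, which would give $\alpha\ge1/3$. This contradiction proves the claim.

Now suppose $\alpha_j\notin\{0,1/3,1/2\}$ for some $j\in Z$. Apply (6.2) with $\alpha=\alpha_j$ and $\alpha'=1-2\alpha_j$. One of these two numbers lies in $(0,1/3)$, so $J\setminus Z$ contributes nothing. An index $i\in Z$ contributes only if $\alpha_i\le\alpha_j$ and $1-2\alpha_i\le1-2\alpha_j$, that is, if $\alpha_i=\alpha_j$. Its contribution is then the product of two positive leading coefficients. Since $j$ is such an index, the sum is positive, a contradiction. □

The leading exponents determine which roots of $t$ can appear in the whole series.

**THEOREM 6.2.** *Let $\gamma\ge0$ and let $\omega$ be admissible. Let $\ell\in\{1,2,3,6\}$ be the least common denominator of the leading exponents of the $r_i(\pi_t)$. For small $t>0$, the functions $r(\pi_t)$, $x(\pi_t)$, and $tV(\pi_t)$ are sums of convergent power series in $t^{1/\ell}$.*

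PROOF. For a series $f$, let $f^\sharp$ be the subseries of terms whose exponents are not in $\ell^{-1}\mathbb Z$. By (6.1), $r^\sharp(t)\in L$ and $\mu^\sharp(t)\perp L$. Hence

$$\sum_{i\in I}r_i^\sharp(t)\,\mu_i^\sharp(t)=0. \tag{6.3}$$

Suppose $r_i^\sharp\ne0$, and put $\hat r_i:=r_i-r_i^\sharp$. The leading term of $r_i$ belongs to $\hat r_i$, so $r_i^\sharp=o(\hat r_i)$ and

$$\mu_i-\frac{c_i}{\hat r_i^{\,2}}=-\frac{2c_i}{\hat r_i^{\,3}}\,r_i^\sharp\,(1+o(1)). \tag{6.4}$$

All exponents of $c_i/\hat r_i^{\,2}$ and of $c_i/\hat r_i^{\,3}$ lie in $\ell^{-1}\mathbb Z$. The leading exponent in (6.4) therefore does not, and the leading term of (6.4) is also that of $\mu_i^\sharp$. Consequently $r_i^\sharp\mu_i^\sharp<0$ for small $t>0$. By (6.3), this forces $r^\sharp=0$.

The assertion on $x(\pi_t)$ follows from Lemmas 3.3 and 3.2(ii), in the variable $t^{1/\ell}$. Finally, $tV=\sum_i tc_i/r_i$ is meromorphic in $t^{1/\ell}$, and it is bounded by Lemma 6.1. □

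EXAMPLE 1 (the sixth root is needed). Take two parallel arcs with capacities $1$ and $t$, and a unit demand. Then $r_1+r_2=t$, and

$$V=\frac{(1+\sqrt t)^2}{t}=\frac1t+2t^{-1/2}+1.$$

Next take arcs $o\to s$, $o\to s'$, $s'\to s$, with capacities $1$, $1+2t$, $t$. Put unit demands from $o$ to $s$ and from $o$ to $s'$. The positive feasible residual vectors are $t(1-\xi,\,1+\xi,\,\xi)$ with $0<\xi<1$. Hence

$$tV=\min_{0<\xi<1}\Big[\frac2{1-\xi^2}+\frac t\xi\Big]+O(t)=2+6\Big(\frac t4\Big)^{2/3}+O(t).$$

For the lower bound use $2/(1-\xi^2)\ge2+2\xi^2$; for the upper bound take $\xi^3=t/4$. The disjoint union of the two networks has value

$$\frac3t+2\,t^{-1/2}+6\cdot4^{-2/3}\,t^{-1/3}+O(1).$$

This is a series in $t^{1/n}$ only if 6 divides $n$. In particular, (1.1) fails.

EXAMPLE 2 (Theorem 6.2 does not extend to curves). In the triangle above, add a fourth arc $o\to s$ and take $c=(1-t,\,1+2t^2,\,t^2,\,t)$. Put $r_3=t^2\xi$, so that $r_2=t^2(1+\xi)$ and $r_1+r_4=t^2(1-\xi)$. After optimizing the split between arcs 1 and 4, the optimality condition is

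$$\frac{t^2}{\xi^2}=\frac{1+2\sqrt{t-t^2}}{(1-\xi)^2}-\frac{1+2t^2}{(1+\xi)^2}.$$

The right-hand side is at least $2\sqrt{t-t^2}-2t^2$, so $\xi=O(t^{3/4})$. That side is therefore equivalent to $2\sqrt t$, and $r_3\asymp t^{11/4}$.

We finish with other delay functions. What §4 needs is that all marginal costs have poles of the same order.

**PROPOSITION 6.3.** *Let $\gamma>0$ and let $s\ge1$ be an integer. Replace the cost of arc $i$ by $\int_{x_i}^{c_i}\rho^{-s}\chi_i(\rho,\pi)\,d\rho$. Assume that $\chi_i$ is analytic near the segment $[0,\gamma_i]\times\{\bar\pi\}$, and that $\chi_i>0$ and $s\chi_i-\rho\,\partial_\rho\chi_i>0$ on this segment. Then the assertions of Theorem 4.4 and Corollary 4.5 about $u$, $r$, and $x$ remain true.*

PROOF. For $\pi$ near $\bar\pi$, the new costs are strictly convex and tend to $+\infty$ as $x_i\downarrow0$, uniformly in $\pi$. So (2.1) and Lemma 3.3 hold near $\bar\pi$, with $\mu_i=r_i^{-s}\chi_i(r_i,\pi)\asymp r_i^{-s}$. In the proof of Lemma 3.4, the inequality $\mu_i\le p\kappa\mu_j$ gives $r_j=O(r_i)$, and hence $r_i\asymp m_i$.

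In (4.2), replace $c_i/u_i^2$ by $\chi_i(\lambda_{k_i}u_i,\pi)/u_i^s$ for all $i\in I$, and $\theta_{ij}^2$ by $\theta_{ij}^s$. At the points of $\Gamma_B$, the proof of Lemma 4.3 applies with

$$\Delta=\operatorname{diag}\big((s\chi_i-\rho\,\partial_\rho\chi_i)/u_i^{s+1}\big),$$

evaluated at $\rho=\lambda_{k_i}u_i$, and with the exponents 2 and 3 replaced by $s$ and $s+1$. The rest of §4 is unchanged. □

The case $s=1$, $\chi_i=1$ gives the Wardrop equilibrium for the arc delays $1/x_i$.

## 7. Conclusion

We now state the results in terms of the parameter $t$ of (1.1). Write $v(t,\omega):=V(\bar\pi+t\omega)$ and $x(t,\omega):=x(\bar\pi+t\omega)$.

**THEOREM 7.1.** *Let $\bar\pi=(\gamma,\bar b)$ be congested, and let $\omega$ be an admissible direction.*

(i) *For small $t>0$, the functions $t\,v(t,\omega)$ and $x(t,\omega)$ are sums of convergent power series in $t^{1/6}$. No integer smaller than 6 has this property for all networks.*

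*If moreover $\gamma>0$, the following hold.*

(ii) *For small $t>0$, $x(t,\omega)$ is a convergent power series in $t$, and*

$$v(t,\omega)=\frac{a_{-1}}t+a_0+a_1t+a_2t^2+\cdots$$

*is a convergent Laurent series. Its first three coefficients are given by (5.5). Its first $2^n$ coefficients are obtained from $x^*$ and $y(\gamma,\omega)$ by solving $n$ quadratic programs (5.6) over the rational functions of $t$.*

(iii) *Along any analytic curve $\pi_t$ that starts at $\bar\pi$ and lies in $\Omega$ for small $t>0$, the solution $x(\pi_t)$ is a convergent power series and $V(\pi_t)$ is a convergent Laurent series. The order of the pole is the order of vanishing of $\delta(\pi_t)$.*

(iv) *Finitely many charts (4.1) cover a neighborhood of $\bar\pi$ in $\mathcal C$. In each, the solution and a monomial multiple of the value extend to piecewise analytic functions on the closed cube. The expansion (5.4) holds uniformly on $\Omega$ near $\bar\pi$.*

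PROOF. Assertion (i) is Theorem 6.2 together with Example 1. Assertion (iii) is Corollary 4.5. Combined with (3.1), Corollary 5.4, and the remark after Theorem 5.5, it gives (ii). Assertion (iv) collects Theorems 4.4 and 5.3. □

The interval on which the series in (i)–(iii) represent the solution may depend on the direction or the curve. The statements that are uniform over all perturbations are (iv) and Theorem 5.5, and we have proved them only for positive nominal capacities.
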